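\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nn}{\bar{N}}
\newcommand{\para}[1]{\textbf{#1.}}

\begin{document}
\title{Narrow Readouts for Universal Approximation on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural trees are built to approximate graph-compatible functions, that is, sums of functions on the cliques of a graph. Talak, Hu, Peng, and Carlone show that every continuous invariant function is close to a nonlinear combination of finitely many compatible functions, but they do not bound how many. We study the least number $M(G)$ that suffices, for every target and accuracy, on a graph $G$ with $n$ nodes. Passing all features to the readout gives $M(G)\le n$, which is nearly exact when the treewidth is small. Our main result is that polynomially fewer functions can suffice on dense graphs, even when every clique misses most of the nodes. If $m$ cliques cover the nodes and each node has at most $\Delta\ge1$ non-neighbors, then $M(G)=O(m^2\Delta^3(n^{1-1/m}+\sqrt{n\log n}))$. A Borsuk--Ulam argument matches the exponent on perfect graphs. For fixed $\Delta\ge2$, the largest value of $M(G)$ is $\Theta(n^{\Delta/(\Delta+1)})$. For a complete graph minus a perfect matching, $M(G)$ is $\sqrt n$ up to a factor $O(\sqrt{\log n})$.
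\end{abstract}

\section{Introduction}

Many models for graph data compute a few features by summing local terms, and then apply a nonlinear readout. In a probabilistic graphical model the local terms live on cliques. Talak et al.~\cite{talak} call such sums \emph{graph-compatible} and design the neural tree architecture to approximate them.

To justify this objective, they show that every continuous invariant function can be approximated by $\sum_{i=1}^M\phi(f^i)$ with compatible $f^i$~\cite[Thm.~2]{talak}. In their proof, $M$ depends on the target and on the accuracy. Since $M$ is the number of neural tree outputs that the readout receives, we ask how small it can be made.

With $n$ scalar features, Kolmogorov's superposition theorem gives $M=2n+1$, and a general readout gives $M=n$. Neither bound uses a single edge. On the complete graph $M=1$, because the target is itself compatible. Between these extremes, it is unclear whether edges help at all.

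Consider the complete graph minus a perfect matching. Every clique misses at least half of the nodes, and no node lies in all maximal cliques. Fewer than $n$ continuous functions cannot identify the input, even approximately. To go below $n$, one must therefore arrange that the target is nearly constant on the fibers of the feature map, using terms that each see only half of the input. We show that this can always be done, with about $\sqrt n$ functions.

\para{Contribution} We define the \emph{readout width} of a graph (Section~\ref{sec:problem}) and bound it from below by the number of non-neighbors and by a power of $n$ set by the independence number (Section~\ref{sec:lower}). On graphs of small treewidth, the edges save almost nothing.

We then give our main result, a construction that attains the power of $n$ on perfect graphs with few non-neighbors per node (Section~\ref{sec:upper}). It yields the extremal width for a given number of non-neighbors. It also identifies the hereditary graph classes on which the width is sublinear (Section~\ref{sec:classes}).

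\section{Related Work}

\para{Superposition Theorems} Every continuous function on $[0,1]^n$ is a sum of $2n+1$ univariate functions of additive functions~\cite{kolmogorov}, and one outer function suffices~\cite{lorentz}. The count is optimal for exact representation with fixed inner functions~\cite{sternfeld}. Here the inner functions may depend on the target. We borrow Kolmogorov's staircases on shifted grids. Krieg, Novak, and Ullrich~\cite{knu} use similar cell codes to recover a vector from $O(\log n)$ continuous measurements. Their measurements are unrestricted and adaptive, whereas ours are compatible and simultaneous.

\para{Pooling Width} Wagstaff et al.~\cite{wagstaff} prove that Deep Sets need latent dimension $n$ on $n$ scalars, and raise the corresponding question for higher-order pooling. The closest work to ours is that of Syed, Nambiar, and Siegel~\cite{syed}. For $k$-ary pooling of $n$ points in $\R^d$, they prove the lower bound $\Omega_k((d(n-k))^{1/k})$. Our lower bound adapts their Borsuk--Ulam argument to graphs, and the method is theirs. They also observe that the nontrivial constructions in the literature use target-independent encoders, which cannot go below the input dimension. Our upper bound goes below it, and shows that the adapted argument gives the right exponent.

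\para{Communication and Learning} The setting resembles simultaneous-message protocols with overlapping inputs~\cite{bgkl}, except that messages are real and are added together. Our proof uses Reed--Solomon erasure coding~\cite{rs} and the halving argument that bounds the recursive teaching dimension~\cite{doliwa}.

\section{Problem Statement and Preliminaries}
\label{sec:problem}

Let $G$ be a simple graph on $V=\{1,\dots,n\}$, with node features $x\in[0,1]^n$. A function is \emph{compatible} with $G$ if it has the form
\[
f(x)=\textstyle\sum_C g_C(x_C),
\]
where $C$ ranges over cliques and each $g_C$ is continuous. Restricting to maximal cliques, as in~\cite{talak}, gives the same space.

\begin{definition}[Readout width]
$M(G)$ is the least $M$ with the following property. For every continuous $h:[0,1]^n\to\R$ and every $\epsilon>0$, there are compatible $f^1,\dots,f^M$ and a continuous $\rho:\R^M\to\R$ with
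\begin{equation}\label{eq:def}
\sup_x\big|h(x)-\rho\big(f^1(x),\dots,f^M(x)\big)\big|<\epsilon .
\end{equation}
\end{definition}

The coordinate functions are compatible, so $M(G)\le n$.

\para{Graph Parameters} Let $\nn(v)$ be the set of nodes other than $v$ that are not adjacent to $v$, and let $\Delta=\max_v|\nn(v)|$. Let $\alpha$ be the independence number, and $m$ the least number of cliques that partition $V$. Greedy coloring of the complement gives $\alpha\le m\le\Delta+1$. Perfect graphs, which include chordal and complete multipartite graphs, have $m=\alpha$~\cite{lovasz}.

\begin{remark}[Vector features]
To treat features in $[0,1]^d$, replace each node by a clique of $d$ copies with the same neighbors. This multiplies $n$ and $\Delta$ by $d$ and preserves $\alpha$ and $m$.
\end{remark}

\section{Limits on the Readout Width}
\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
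For every integer $1\le a\le\alpha$,
\[
M(G)\ \ge\ \max\Big\{\Delta,\ \frac{n^{1-1/a}}{4a}\Big\}.
\]
If $M\ge1$ is smaller than this bound, some continuous $h$ with values in $[0,1]$ forces error at least $1/2$ in~\eqref{eq:def}. This $h$ can be taken symmetric under all permutations of the nodes.
\end{theorem}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:lower}.
\end{IEEEproof}

A constant already achieves error $1/2$. A symmetric target is invariant in the sense of~\cite{talak}, so the bound applies to their theorem.

\begin{remark}[Small treewidth]
A graph of treewidth $k$ has a node of degree at most $k$. Hence $n-1-k\le M(G)\le n$. For the additive readout $\sum_i\phi(f^i)$ of~\cite{talak}, the optimal number of terms lies between $n-1-k$ and $2n+1$.
\end{remark}

\section{Narrow Readouts}
\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C_0$ such that every graph that is not complete satisfies
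\[
M(G)\ \le\ C_0\,m^2\Delta^3\big(n^{1-1/m}+\sqrt{n\log n}\,\big).
\]
\end{theorem}
\begin{IEEEproof}
The construction is in Appendix~\ref{app:upper}.
\end{IEEEproof}

We explain informally where the exponent comes from. Partition $V$ into cliques $V_1,\dots,V_m$ and fix a parameter $r$. About $n/r$ functions try to report the grid cell containing $x$, each for a different shift of the grid. They all fail only when about $n/r$ coordinates lie on cell walls. We call such a point \emph{blind}.

We let the walls of each coordinate move with the features of its neighbors. Each blind point then satisfies about $n/r$ generic equations. As there are only $n$ coordinates, a family of blind points that share most coordinates can show at most $r$ variants on each $V_j$. The family thus lies in an $r\times\dots\times r$ grid. Clique functions resolve one axis of this grid, and about $r^{m-1}$ coefficients let the readout resolve the others. Balancing $n/r$ against $r^{m-1}$ gives $n^{1-1/m}$.

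The coefficients still depend on all of $x$. The last step shows how to transmit them on the blind set, using a constant number of compatible functions per coefficient.

\begin{remark}[Many cliques are needed]
Take the complete graph minus a perfect matching, and order each matched pair. Suppose that the $f^i$ use only $p$ maximal cliques. There is a group of at least $n/2^{p+1}$ pairs on which each of these cliques always picks the first node or always picks the second. Theorem~\ref{thm:lower}, applied to the union of the $p$ cliques, gives $M\ge n/2^{p+1}$. So no construction based on a bounded number of cliques has sublinear width.
\end{remark}

\begin{remark}[Networks]
By uniform continuity, the clique functions may be replaced by polynomials and $\rho$ by a multilayer perceptron. Any architecture that approximates compatible functions therefore becomes universal with $M(G)$ outputs and such a readout. The theorem does not bound the size or the numerical precision of these networks.
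\end{remark}

\section{Readout Width of Graph Classes}
\label{sec:classes}

\begin{corollary}[Perfect graphs]\label{cor:perfect}
Perfect graphs with $\Delta=n^{o(1)}$ have $M(G)=n^{1-1/\alpha+o(1)}$. If $\Delta$ is bounded and $\alpha\ge3$, then $M(G)=\Theta(n^{1-1/\alpha})$. If $\Delta$ is bounded and $\alpha=2$, then $\sqrt n/8\le M(G)=O(\sqrt{n\log n})$.
\end{corollary}

For example, the complete multipartite graph with parts of a fixed size $k\ge3$ has width $\Theta(n^{1-1/k})$. Each of its cliques sees at most a fraction $1/k$ of the input.

\begin{corollary}[Extremal width]\label{cor:extremal}
Fix $\Delta_0\ge2$. Among $n$-node graphs with $\Delta\le\Delta_0$, the largest readout width is $\Theta(n^{\Delta_0/(\Delta_0+1)})$.
\end{corollary}

\begin{corollary}[Trichotomy]\label{cor:tri}
Let $\mathcal C$ be a class of graphs that is closed under induced subgraphs and has arbitrarily large members. Let $M_{\mathcal C}(n)$ be the largest width of an $n$-node member. For all large $n$, one fixed alternative holds:
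\begin{enumerate}
\item $M_{\mathcal C}(n)=1$;
\item $\sqrt n/8\le M_{\mathcal C}(n)\le n^{1-\kappa}$ for a constant $\kappa>0$;
\item $n-1\le M_{\mathcal C}(n)\le n$.
\end{enumerate}
The third occurs exactly when $\Delta$ is unbounded on $\mathcal C$.
\end{corollary}
\begin{IEEEproof}
All three corollaries are derived in Appendix~\ref{app:cor}.
\end{IEEEproof}

\section{Conclusion}

On graphs of small treewidth, universal approximation through compatible functions needs almost one function per node. When every node has few non-neighbors, polynomially fewer suffice, and on perfect graphs the exponent is $1-1/\alpha$.

Several cases remain open. Our exponents differ when $\alpha<m$, the dependence on polynomially growing $\Delta$ is undetermined, and a factor $\sqrt{\log n}$ remains when $\alpha=2$. Theorem~\ref{thm:upper} also uses a general readout. We do not know whether the additive readout attains the same bound.

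\appendix

\subsection{Notation and Tools}

For $S\subseteq V$, put $\nn(S)=\bigcup_{v\in S}\nn(v)$. For a set of points $X$, put $X_S=\{x_S:x\in X\}$. We use four standard facts.

\emph{(T1) Vandermonde.} If at most $k$ of the vectors $w_1,\dots,w_n$ are nonzero and $\sum_u u^\nu w_u=0$ for $0\le\nu<k$, then all of them vanish.

\emph{(T2) Interpolation.} Evaluations at up to $k+1$ distinct points are linearly independent on the polynomials of degree at most $k$, in any number of variables.

\emph{(T3) General position.} Let $\mathcal P$ be a semialgebraic set and $\mathcal I\subseteq\mathcal P\times\R^d$ a semialgebraic subset. If every fiber of $\mathcal I$ over $\mathcal P$ has codimension greater than $\dim\mathcal P$, then $\dim\mathcal I<d$~\cite{bcr}. So the projection of $\mathcal I$ to $\R^d$ has measure zero.

\emph{(T4) Borsuk--Ulam.} A continuous map from the boundary of $[0,1]^d$ to $\R^k$, with $k<d$, takes equal values at some pair $z$, $\mathbf 1-z$~\cite{matousek}.

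\begin{lemma}[Readout]\label{lem:readout}
Let $F$ and $h$ be continuous on a cube, with values in $\R^M$ and $\R$. Suppose that $F(x)=F(x')$ implies $|h(x)-h(x')|<\epsilon$. Then $\|h-\rho\circ F\|_\infty<\epsilon$ for some continuous $\rho$.
\end{lemma}
\begin{IEEEproof}
For each $z$ in the image of $F$, choose a preimage $x^z$. By compactness, $|h-h(x^z)|<\epsilon$ on the preimage of a neighborhood of $z$. Average the constants $h(x^z)$ with a partition of unity subordinate to finitely many such neighborhoods, and extend to $\R^M$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $F$ be a tuple of $M$ compatible functions. For each of the two bounds, we choose index variables $w$ and data variables $z\in[0,1]^d$, and set any remaining variables to $0$. We fix distinct index values $w^1,\dots,w^d$ and a continuous $h$, with values in $[0,1]$, such that $h(w^l,z)=z_l$ for all $l$.

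It suffices to find a boundary point $z$ with
\begin{equation}\label{eq:collision}
F(w^l,z)=F(w^l,\mathbf 1-z)\quad\text{for all }l .
\end{equation}
Indeed, some $z_l$ is $0$ or $1$, so $h$ takes both values $0$ and $1$ on one fiber of $F$.

Suppose first that $M<\Delta$. Choose $v$ with $|\nn(v)|=\Delta$, and let $w=x_v$ and $z=x_{\nn(v)}$. No clique meets both $\{v\}$ and $\nn(v)$, so $F(w,z)=F'(w)+F''(z)$. Applying (T4) to $F''$ gives~\eqref{eq:collision}.

Suppose next that $1\le M<n^{1-1/a}/(4a)$, which implies $a\le n/2$. Let $w$ be the features of an independent set of size $a$, and $z$ the other $d=n-a$ features. Choose the $w^l$ in a product grid with $k=\lceil d^{1/a}\rceil$ values per axis.

Each clique contains at most one index node. So for fixed $z$, each component of $F(\cdot,z)$ is an additive function on the grid. These functions form a space of dimension at most $ak$. Since
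\[
\frac d{ak}\ge\frac{d^{1-1/a}}{2a}\ge\frac{n^{1-1/a}}{4a}>M,
\]
(T4) applies to $z\mapsto F(\cdot,z)$ and gives~\eqref{eq:collision}.

To make the target symmetric, sort the features as $x_{(1)}\le\dots\le x_{(n)}$. Apply $h$ to the numbers $nx_{(v)}-(v-1)$, clipped to $[0,1]$. On the box $\prod_v[\frac{v-1}n,\frac vn]$ this is a coordinatewise rescaling of $h$, and such rescalings preserve compatibility. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

After fixing parameters, the proof has five parts.

\para{1} We reduce the problem to certain blind sets.

\para{2} We make blind points that share most coordinates fall into small finite clusters.

\para{3} We expand the target with few coefficient functions, each compatible on every cluster.

\para{4} We transmit these coefficients by compatible functions.

\para{5} We combine the parts and count.

Fix a partition of $V$ into cliques $V_1,\dots,V_m$, where $2\le m\le2\Delta$. Put
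\[
N=\max\{n^{1-1/m},\sqrt{n\log_2n}\,\},\qquad \ell=\lceil\log_2n\rceil .
\]
If $n<2mN$, then $M(G)\le n$ proves the theorem. Otherwise, Bertrand's postulate gives a prime $r$ with $n/(2N)\le r\le n/N$. It satisfies
\[
m\le r,\quad r^m\le n,\quad r^{m-1}\le N,\quad n/r\le2N,\quad r\ell\le2N .
\]
In particular $m\le\ell$. Define the integers
\begin{align*}
t&=\Delta\ell,\\
\lambda&=r^{m-1}+(m-1)rt,\\
b&=m\Delta\big(\lceil4n/r\rceil+r(t+1)+mr\big),\\
c&=\lceil2n\Delta/r^2\rceil+4\Delta(t+1),\\
D&=2\Delta r(2c+5),\\
q&=\lceil n/r\rceil+b+D+r\Delta .
\end{align*}
Then $\lambda=O(m\Delta N)$ and $q=O(\Delta^3N)$.

Fix $h$ and $\epsilon$. Rescale the domain to $\Omega=[0,R]^n$, with the integer $R$ so large that $\|x-x'\|_\infty\le3$ implies $|h(x)-h(x')|<\epsilon$.

\subsubsection{Blind Sets}

A \emph{probe} for $V_i$ is a family of continuous functions $y_v:\Omega\to\R$, $v\in V_i$, such that $|y_v(x)-x_v|\le1$ and each $y_v$ depends only on some clique. The node $v$ is \emph{pinned} at $x$ if $y_v(x)\in\frac1q\Z$. The \emph{blind set} of a collection of probes consists of the points at which every probe has at least $q$ pinned nodes. It is compact.

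\begin{lemma}[Reduction]\label{lem:reduction}
Suppose that for each $i$ we have at most $2m$ probes for $V_i$, with blind set $B_i$, and a tuple $F_i$ of compatible functions such that
\begin{equation}\label{eq:blind}
F_i(x)=F_i(x')\ \Longrightarrow\ |h(x)-h(x')|<3\epsilon
\end{equation}
for all $x,x'\in B_i$. Then one can add at most $4m^2q$ compatible functions to $(F_1,\dots,F_m)$ so that the full tuple satisfies~\eqref{eq:blind} on all of $\Omega$.
\end{lemma}
\begin{IEEEproof}
Define $B_i^\omega$ like $B_i$, but count a node when $y_v$ is within $\omega$ of $\frac1q\Z$. These compact sets decrease to $B_i$ as $\omega\downarrow0$. The pairs that violate~\eqref{eq:blind} form a compact set. We can therefore fix $0<\omega<1/(2q)$ so that~\eqref{eq:blind} holds on every $B_i^\omega$.

Let $\gamma(z)=\max\{0,\omega-\operatorname{dist}(z,\Z)\}$. Let $s$ be continuous, with $s(z)=\lfloor z\rfloor$ whenever $\gamma(z)=0$. For every probe and every $\nu=0,\dots,q-1$, add a \emph{flag} and a \emph{code}:
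\[
\sum_{v\in V_i}\gamma\Big(y_v-\frac\nu q\Big),\qquad
\sum_{v\in V_i}(R+4)^v\,s\Big(y_v-\frac\nu q\Big).
\]
Both are compatible. Suppose that all the functions agree at $x$ and $x'$.

If all flags of some $V_i$ are positive, then $x,x'\in B_i^\omega$, because a node contributes to at most one flag of each probe. In this case~\eqref{eq:blind} applies.

Otherwise each $V_i$ has a flag that vanishes at both points. The digits of the corresponding code are then integers in $[-2,R+1]$, so they agree at $x$ and $x'$. Hence $|y_v(x)-y_v(x')|<1$ for all $v\in V_i$. It follows that $\|x-x'\|_\infty<3$.
\end{IEEEproof}

We fix $i$ for the next three parts.

\subsubsection{Clusters}

Two points are \emph{linked} if they differ in at most $b$ coordinates. The \emph{clusters} of a set are the connected components of the graph of links on that set.

\begin{lemma}[Clusters]\label{lem:clusters}
There are $m$ probes for $V_i$ such that every cluster $X$ of their blind set $B'$ satisfies $\sum_{j=1}^m|X_{V_j}|\le r$.
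\end{lemma}
\begin{IEEEproof}
Let the $j$th probe be
\[
y_{v,j}(x)=x_v+P_{v,j}\big(x_{V_j\setminus\nn(v)}\big),
\]
where $P_{v,j}$ is a polynomial of degree at most $r$. The set $\{v\}\cup(V_j\setminus\nn(v))$ is a clique. We show that almost every choice of coefficients works. We can then pick one with $|P_{v,j}|\le1$ on $\Omega$.

Suppose that a cluster violates the bound. Grow a finite connected subset $X$ of it, one point at a time, until $k=\sum_j|X_{V_j}|$ first exceeds $r$. Since $2\le m\le r$, we have $|X_{V_j}|\le r$ for each $j$.

The first point has $n$ coordinate values. A later point brings at most $b$ new coordinate values, and it brings none unless it increases $\sum_j|X_{V_j}|$. Thus $X$ is described by at most $n+bk$ real numbers, together with its pattern of equal coordinates.

For each $j$ and each $z\in X_{V_j}$, choose a point $x\in X$ with $x_{V_j}=z$. Since $x$ is blind, at least $q$ nodes $v$ satisfy
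\begin{equation}\label{eq:pin1}
x_v+P_{v,j}\big(z_{V_j\setminus\nn(v)}\big)\in\tfrac1q\Z .
\end{equation}
Any other $z'\in X_{V_j}$ differs from $z$ at some node $u$. The arguments of $P_{v,j}$ for $z$ and $z'$ then differ unless $v\in\nn(u)$. So we can discard at most $r\Delta$ nodes for each $(j,z)$ and make the remaining arguments of each polynomial distinct.

Now fix the pattern of equal coordinates, the chosen points and nodes, and the values of the left sides of~\eqref{eq:pin1}. There are countably many possibilities. By (T2), each configuration imposes at least $k(q-r\Delta)$ independent affine conditions on the coefficients. This number exceeds $n+bk$, because $k>r$ and $q-r\Delta-b\ge n/r$. By (T3), the bad coefficients form a null set.
\end{IEEEproof}

\subsubsection{Factorization}

Define the linear maps
\[
\sigma_j(x)=\Big(\sum_{u\in V_j}u^\nu x_u\Big)_{0\le\nu<t},\qquad \sigma=(\sigma_2,\dots,\sigma_m).
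\]

\begin{lemma}[Factorization]\label{lem:factor}
There are polynomials $p_1,\dots,p_\lambda$ and continuous functions $f_1,\dots,f_\lambda$ on $B'$ such that
\begin{equation}\label{eq:factor}
\Big|h-\sum_{a=1}^\lambda p_a(\sigma)f_a\Big|<\epsilon\quad\text{on }B' .
\end{equation}
Moreover, each cluster $X$ has a set $T_X$ of at most $r(t+1)$ nodes such that every $f_a$ agrees on $X$ with a sum of continuous functions on cliques contained in $T_X$.
\end{lemma}
\begin{IEEEproof}
\emph{Multipliers.} We choose the $p_a$ to span all functions on every product $L_2\times\dots\times L_m$ of subsets of $\R^t$ with at most $r$ points each. It is enough to treat subsets with exactly $r$ points. Failure means that some unit vector, indexed by such a product, is orthogonal to every $p_a$. The subsets and the vector range over a semialgebraic set of dimension $(m-1)rt+r^{m-1}-1=\lambda-1$. By (T2), they impose one nontrivial linear condition on each of $\lambda$ polynomials of degree at most $r^{m-1}$. By (T3), almost every choice works.

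\emph{Spanning a cluster.} Call $\prod_{u\in S}g_u(x_u)$ a \emph{monomial} if the $g_u$ are continuous and $S$ is a clique with $|S|\le\ell$. We claim that the products of monomials with the $p_a(\sigma)$ span all functions on a cluster $X$.

Suppose that $\mu\ne0$ is orthogonal to all these products. Start with $Y=\operatorname{supp}\mu$ and $S=\emptyset$. While some node $u\notin\nn(S)$ has $x_u$ nonconstant on $Y$, add such a node to $S$, preferring nodes of $V_1$. Then replace $Y$ by its smallest nonempty level set of $x_u$.

Each step at least halves $Y$, and $|X|\le r^m\le n$. So $S$ ends as a clique with at most $\ell$ nodes. The preference for $V_1$ makes $x_{V_1}$ constant on the final $Y$. Points of $Y$ differ only in $\nn(S)$, which has at most $t$ nodes. By (T1), $\sigma$ is injective on $Y$.

Each $\sigma_j$ takes at most $r$ values on $Y$. Hence some combination of the $p_a(\sigma)$ restricts to the indicator of a single point of $Y$. Multiply it by a monomial on $S$ that is $1$ on $Y$ and $0$ on the rest of $\operatorname{supp}\mu$. The result is not orthogonal to $\mu$, which proves the claim.

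\emph{Gluing.} Being linked is a closed relation, and clusters have at most $n$ points. By compactness, lying in the same cluster is a closed equivalence relation on $B'$. The quotient is therefore compact Hausdorff, and the quotient map is closed.

For each cluster $X$, choose sums of monomials $g_{X,a}$ with $\sum_ap_a(\sigma)g_{X,a}=h$ on $X$. The clusters on which this expression has error less than $\epsilon$ form an open subset of the quotient. Take a finite partition of unity $(\chi_X)$ subordinate to these sets, and put $f_a=\sum_X\chi_Xg_{X,a}$. Then~\eqref{eq:factor} holds. Each $\chi_X$ is constant on clusters, so $f_a$ agrees on every cluster with a sum of monomials.

\emph{Localization.} On a cluster $X$, the functions of a single coordinate span a space of dimension at most $\sum_j|X_{V_j}|\le r$. Choose disjoint sets $T_0,\dots,T_t$ in turn, each with at most $r$ nodes, as follows. On $X$, the functions of single nodes in $T_k$ must span those of all nodes outside $T_0\cup\dots\cup T_{k-1}$. Let $T_X$ be the union of these sets.

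Suppose that a monomial on $S$ has a factor $g_u$ with $u\notin T_X$. Since $|\nn(S)|\le t$, some $T_k$ misses $\nn(S)$. On $X$, rewrite $g_u$ as a sum of functions of single nodes in $T_k$. This gives a sum of monomials, each with fewer nodes outside $T_X$. Repeat until no such node remains.
\end{IEEEproof}

\subsubsection{Transmission}

\begin{lemma}[Transmission]\label{lem:transmit}
For every $\epsilon'>0$, there are $m-1$ further probes for $V_i$ and a tuple $F$ of at most $5\lambda$ compatible functions with the following property. Let $B\subseteq B'$ be the blind set of all $2m-1$ probes. If $x,x'\in B$ and $F(x)=F(x')$, then $|f_a(x)-f_a(x')|<\epsilon'$ for all $a$.
\end{lemma}

\emph{Proof:} We build channels that either deliver their values or report failure. At least half of them deliver at every point.

\para{Step 1: erasure code} Channels are indexed by a set $\Theta$ of shift vectors $\theta=(\theta_j)_{j\ne i}$ with entries in $\Z_r$. If $m=2$, let $\Theta=\Z_r$. If $m\ge3$, take the $r^2$ vectors $\theta_j=\tau+j\tau'$ with $\tau,\tau'\in\Z_r$. Since $r\ge m$ is prime, a uniform $\theta\in\Theta$ has uniform, pairwise independent entries. Also $|\Theta|\le\lambda$.

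Put $J=\lceil2\lambda/|\Theta|\rceil$. Choose distinct reals $z_{\theta,k}$, for $\theta\in\Theta$ and $1\le k\le J$, and set
\[
e_{\theta,k}=\sum_{a=1}^\lambda z_{\theta,k}^{\,a-1}f_a .
\]
Any $\lambda$ of these functions determine all the $f_a$ linearly. Fix $\eta>0$ so small that, whenever $\lambda$ of them change by less than $4\eta$ between two points, every $f_a$ changes by less than $\epsilon'$.

By Lemma~\ref{lem:factor}, $e_{\theta,k}$ agrees on each cluster $X$ with a function $e^X_{\theta,k}$ that is a sum of continuous functions on cliques in $T_X$.

\para{Step 2: resolution} Call $x,x'$ \emph{$\delta$-linked} if $|x_u-x'_u|<\delta$ for all but at most $b$ nodes. We claim that there is a $\delta>0$ for which each $x^0\in B'$ has a cluster $X=X(x^0)$ such that
\begin{equation}\label{eq:local}
|e_{\theta,k}(x)-e^X_{\theta,k}(x)|<\eta
\end{equation}
for all $\theta,k$ and all $x\in B'$ that are $\delta$-linked to $x^0$.

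Otherwise, take counterexamples $x^0$ for a sequence $\delta\to0$, converging to some $x^*\in B'$. Let $X$ be the cluster of $x^*$. A subsequence of the points violating~\eqref{eq:local} for this $X$ converges to a point linked to $x^*$. The limit lies in $X$, where the left side of~\eqref{eq:local} is zero. This contradicts continuity.

\para{Step 3: staircases} For $\tau=0,\dots,r-1$, let
\[
Z_\tau=\bigcup_{k\in\Z}\Big(\delta\big(k+\tfrac\tau r\big),\ \delta\big(k+\tfrac{\tau+1}r\big)\Big).
\]
These sets are disjoint. Let $\gamma_\tau:\R\to[0,1]$ be continuous, zero outside $Z_\tau$, and one on the middle third of each interval of $Z_\tau$. Let $s_\tau$ be continuous and nondecreasing, integer-valued outside these middle thirds, with $s_\tau(z+\delta)=s_\tau(z)+1$. Then
\begin{align}
s_\tau(z)\notin\Z&\ \Longrightarrow\ \gamma_\tau(z)=1,\label{eq:s1}\\
s_\tau(z)=s_\tau(z')&\ \Longrightarrow\ |z-z'|<\delta.\label{eq:s2}
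\end{align}

Choose a matrix $Q$ with $2c+5$ rows and columns $Q_1,\dots,Q_n$, such that $Qw\ne0$ for every nonzero $w$ with at most $2c+4$ non-integer entries. Almost every matrix qualifies. Indeed, for each set $I$ of at most $2c+4$ nodes, the columns in $I$ are almost surely independent. Their span almost surely misses $Qw'$ for each of the countably many nonzero integer vectors $w'$ supported outside $I$.

For $j\ne i$, define $\xi_j:\Omega\to\R^D$ by
\[
\xi_j(x)=\Big(\sum_{u\in V_j}u^\nu\psi_u(x_u)\Big)_{0\le\nu<2\Delta},
\]
where $\psi_u(z)=(s_\tau(z)Q_u)_{\tau\in\Z_r}$.

\para{Step 4: short lists} We choose the new probes so that the following holds.

\emph{$(\ast)$ For all $x^0\in\Omega$ and $j\ne i$, the map $\xi_j$ takes at most $r$ values on the points of $B$ that differ from $x^0$ in at most $b$ nodes of $V_i$.}

For $v\in V_i$, let $K_v\subseteq\R^D$ be the subspace of vectors
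\[
\Big(\sum_{u\in\nn(v)}u^\nu w_u\Big)_{0\le\nu<2\Delta},\qquad w_u\in\R^{r(2c+5)} .
\]
Let $\Pi_v$ be the orthogonal projection with kernel $K_v$. Then $\Pi_v\xi_j$ depends only on $V_j\setminus\nn(v)$. For each $j\ne i$, take the probe
\[
y_v(x)=x_v+P_v(\Pi_v\xi_j(x)),
\]
with polynomials $P_v$ of degree at most $r$.

A nonzero vector lies in at most $\Delta$ of the spaces $K_v$. To see this, note that by (T1) it has at most one representation with at most $\Delta$ nonzero $w_u$. If $w_u\ne0$ in that representation, every $K_v$ containing the vector has $v\in\nn(u)$.

Suppose that $(\ast)$ fails, with distinct values $\xi^0,\dots,\xi^r$. For each $\xi^l$, at least $q-b$ nodes satisfy
\[
x^0_v+P_v(\Pi_v\xi^l)\in\tfrac1q\Z .
\]
Discard the at most $r\Delta$ nodes for which $\Pi_v\xi^l$ equals some other $\Pi_v\xi^{l'}$. Fix the remaining nodes and the values of the left sides; there are countably many possibilities. By (T2), we obtain at least $(r+1)(q-b-r\Delta)$ independent affine conditions on the polynomials. This exceeds $n+(r+1)D$, the number of parameters in $(x^0,\xi^0,\dots,\xi^r)$.

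By (T3), almost every choice of polynomials satisfies $(\ast)$. We take one with $|y_v-x_v|\le1$ on $\Omega$.

\para{Step 5: good shifts} Put $U=V\setminus V_i$. Given $\theta$, write $\theta(u)=\theta_j$ for $u\in V_j$. For $A\subseteq U$, define
\[
\Gamma^\theta_A(x)=\sum_{u\in A}\gamma_{\theta(u)}(x_u).
\]
Let $x^0\in B$ and $T=T_{X(x^0)}$. Call $\theta$ \emph{good} for $x^0$ if there is a clique $A\subseteq U\setminus\nn(T)$ with
\[
|A|\le4n/r,\qquad \Gamma^\theta_{U\setminus A}(x^0)\le c .
\]

At least half of the shifts are good. To prove this, take $\theta$ uniform and put $A^*=\{u\in U:x^0_u\in Z_{\theta(u)}\}$. Its expected size is at most $n/r$. Non-adjacent nodes lie in different $V_j$, so $A^*$ contains at most $n\Delta/(2r^2)$ non-adjacent pairs in expectation. It contains at most $\Delta(t+1)$ nodes of $\nn(T)$ in expectation.

The last two expectations sum to at most $c/4$. By Markov's inequality, with probability at least $1/2$ we have $|A^*|\le4n/r$ and at most $c$ such pairs and nodes in total. Delete these nodes and one node from each pair to obtain $A$.

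\para{Step 6: cutoffs} Let $\theta$ be good for $x^0$, with $A$ and $T$ as above. We construct a clique $C\supseteq A$ that misses $\nn(T)$, and a continuous function $\zeta$ of $x_C$ with values in $[0,1]$ and $\zeta(x^0)=1$. They will satisfy the following.

\emph{$(\ast\ast)$ If $x\in B$, $\zeta(x)>0$, and $\Gamma^\theta_{U\setminus A}(x)\le c+2$, then $x$ is $\delta$-linked to $x^0$.}

Let $E$ be the set of $x\in B$ that differ from $x^0$ in at most $b$ nodes of $V_i$, agree with $x^0$ on $A$, and have $\Gamma^\theta_{U\setminus A}(x)\le c+2$. For $j\ne i$, write $s^j(x)=(s_{\theta_j}(x_u))_{u\in V_j}$.

For $x,x'\in E$, the difference $s^j(x)-s^j(x')$ vanishes on $A$. By~\eqref{eq:s1}, it has at most $2c+4$ non-integer entries. By the choice of $Q$, the value $\xi_j(x)$ therefore determines $s^j(x)$ on $E$. By $(\ast)$, $s^j$ takes at most $r$ values on $E$.

Start with $L=\emptyset$. Go through all $j\ne i$, and through those values of $s^j$ on $E$ that differ from $s^j(x^0)$ in more than $b/m$ entries. For each, add to $L$ a node where it differs from $s^j(x^0)$, chosen outside $\nn(A\cup T\cup L)$. This is possible because $|L|\le mr$ throughout, so that
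\[
|\nn(A\cup T\cup L)|\le\Delta\big(4n/r+r(t+1)+mr\big)\le b/m .
\]
Set
\[
C=A\cup L\cup\big(V_i\setminus\nn(A\cup T\cup L)\big).
\]
This is a clique that misses $\nn(T)$, and $|V_i\setminus C|\le b/m$.

Suppose that $x\in B$ has $x_C=x^0_C$ and $\Gamma^\theta_{U\setminus A}(x)\le c+2$. Then $x\in E$. Since $x_L=x^0_L$, each $s^j(x)$ differs from $s^j(x^0)$ in at most $b/m$ entries. By~\eqref{eq:s2}, each of the $m$ cliques $V_j$ has at most $b/m$ nodes with $|x_u-x^0_u|\ge\delta$. So $x$ is $\delta$-linked to $x^0$.

The points $x\in B$ with $\Gamma^\theta_{U\setminus A}(x)\le c+2$ that are not $\delta$-linked to $x^0$ form a compact set. We have shown that its projection to $C$ misses $x^0_C$. Choose $\zeta$ to vanish on this projection. This gives $(\ast\ast)$.

\para{Step 7: outputs} Each $x^0\in B$ has a neighborhood on which $\zeta>1/2$ and $\Gamma^\theta_{U\setminus A}<c+1$ for all its good shifts. Cover $B$ by the neighborhoods of finitely many points $x^1,\dots,x^H$.

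Fix $\theta$. Let $l$ range over the indices for which $\theta$ is good for $x^l$, and let $A_l,\zeta_l$ be the corresponding clique and cutoff. For a large constant $\Lambda$, put
\begin{align*}
w_l&=\zeta_l\exp\big(\Lambda\Gamma^\theta_{A_l}\big),\\
W_\theta&=\sum_lw_l,\qquad W_{\theta,k}=\sum_lw_l\,e^{X(x^l)}_{\theta,k}.
\end{align*}
Each $w_l$ depends only on its clique $C$. Since $C$ misses $\nn(T)$, its union with any clique in $T$ is a clique. So $W_\theta$ and $W_{\theta,k}$ are compatible.

Let $F$ consist of all $W_\theta$, $W_{\theta,k}$, and $\Gamma^\theta_U$. It has $|\Theta|(J+2)\le2\lambda+3|\Theta|\le5\lambda$ components. Say that $\theta$ is \emph{accepted} at $x$ if
\[
W_\theta(x)\exp\big(-\Lambda\Gamma^\theta_U(x)\big)\ \ge\ \tfrac12\exp\big(-\Lambda(c+1)\big).
\]
Acceptance depends only on $F(x)$. The left side equals $\sum_l\zeta_l\exp(-\Lambda\Gamma^\theta_{U\setminus A_l})$. By Step 5 and the choice of the cover, at least half of the shifts are accepted at every $x\in B$.

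Let $\theta$ be accepted at $x\in B$. The terms with $\Gamma^\theta_{U\setminus A_l}(x)>c+2$ contribute at most a fraction $2H\exp(-\Lambda)$ of $W_\theta(x)$. For every other nonzero term, $(\ast\ast)$ shows that~\eqref{eq:local} holds with $X=X(x^l)$. The finitely many functions $e_{\theta,k}$ and $e^{X(x^l)}_{\theta,k}$ are bounded, and neither they nor $H$ depend on $\Lambda$. So for large $\Lambda$,
\[
\Big|\frac{W_{\theta,k}(x)}{W_\theta(x)}-e_{\theta,k}(x)\Big|<2\eta
\]
for all $x\in B$, all $\theta$ accepted at $x$, and all $k$.

If $x,x'\in B$ and $F(x)=F(x')$, then at least $J|\Theta|/2\ge\lambda$ of the functions $e_{\theta,k}$ differ by less than $4\eta$ at $x$ and $x'$. The choice of $\eta$ in Step 1 completes the proof. \hfill$\square$

\subsubsection{Approximation}

For each $i$, apply Lemmas~\ref{lem:clusters} and~\ref{lem:factor}. Then apply Lemma~\ref{lem:transmit}, with $\epsilon'$ so small that $\epsilon'\sum_a|p_a(\sigma)|\le\epsilon$ on $\Omega$. Let $F_i$ consist of the resulting tuple and the $(m-1)t\le\lambda$ components of $\sigma$.

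If two points of the blind set have the same value of $F_i$, then $\sum_ap_a(\sigma)f_a$ differs by at most $\epsilon$ between them. By~\eqref{eq:factor}, $h$ differs by less than $3\epsilon$. This is~\eqref{eq:blind}.

Lemmas~\ref{lem:reduction} and~\ref{lem:readout} now give a readout with error less than $3\epsilon$, using at most
\[
6m\lambda+4m^2q=O(m^2\Delta^3N)
\]
compatible functions. This number does not depend on $h$ or $\epsilon$. \hfill$\square$

\subsection{Proof of the Corollaries}
\label{app:cor}

Corollary~\ref{cor:perfect} is trivial for complete graphs. Otherwise, apply Theorem~\ref{thm:lower} with $a=\alpha$ and Theorem~\ref{thm:upper} with $m=\alpha\le\Delta+1$. For $\alpha\ge3$, we have $\sqrt{n\log n}=O(n^{1-1/\alpha})$.

For Corollary~\ref{cor:extremal}, the upper bound follows from $m\le\Delta_0+1$. For the lower bound, take a complete multipartite graph whose largest part has $\Delta_0+1$ nodes.

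For Corollary~\ref{cor:tri}, suppose first that $\Delta$ is unbounded on $\mathcal C$. A node together with $n-1$ of its non-neighbors induces a member with $\Delta=n-1$, which gives the third case. Now suppose that $\Delta$ is bounded. If all large members are complete, the first case holds. Otherwise $\mathcal C$ has an incomplete member of every order $n\ge2$. Theorem~\ref{thm:lower} with $a=2$ and Theorem~\ref{thm:upper} then give the second case. \hfill$\square$

\end{document}
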